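\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\q}{\bs q}
\newcommand{\qd}{\dot{\bs q}}
\newcommand{\qdd}{\ddot{\bs q}}
\newcommand{\tq}{\bs\tau}
\newcommand{\uu}{\bs u}
\newcommand{\ww}{\bs w}
\newcommand{\vv}{\bs v}
\newcommand{\ac}{\bs a}
\newcommand{\ff}{\bs f}
\newcommand{\xx}{\bs x}
\newcommand{\pp}{\bs p}
\newcommand{\zz}{\bs z}
\newcommand{\W}{\bs W}
\newcommand{\M}{\bs M}
\newcommand{\Sm}{\bs S}
\newcommand{\I}{\bs I}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Cc}{\mathcal C}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\FD}{\mathrm{FD}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\newcommand{\head}[1]{\vspace{3pt}\noindent{\bf #1}}

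\begin{document}

\title{On the Sparsity of Second-Order Derivatives of Rigid-Body Dynamics: Bases \& Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order derivatives of robot dynamics are often avoided because of their size. For a serial chain of $N$ bodies they fill order $N^3$ tensor entries, and branching reduces this number for inverse dynamics. These counts refer to the joint basis. In this paper, we ask how many nonzero entries remain in the best basis. For every open-chain system with multi-DoF joints and a fixed or floating base, and at every state, we construct one orthonormal basis in which the first- and second-order derivatives of both inverse and forward dynamics have the exact sparsity of a balanced binary tree. The basis and all nonzero entries take $O(N\log^2N)$ operations in exact arithmetic. The optimal worst-case count for orthonormal bases is $N(\log N)^{1+o(1)}$. With arbitrary bases, the usual effect of topology is reversed: every serial chain needs only $O(N)$ entries, while some branched trees need $\Omega(N\log N/\log\log N)$. For almost every serial revolute chain and state, the inverse dynamics derivatives of fixed order $k$ have $\Theta(N^{\lceil k/2\rceil})$ nonzeros in the best basis, so second order is the last one of linear size. The bases depend on the state, which we show to be unavoidable. The general bounds are asymptotic and have large constants.
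\end{abstract}

\section{Introduction}
Optimization-based control relies on derivatives of the Inverse Dynamics (ID) and Forward Dynamics (FD) of a robot. First-order (FO) derivatives are matrices and are used routinely. Second-order (SO) derivatives, which enter Differential Dynamic Programming and Newton-type methods, have three indices. Singh, Russell, and Wensing~\cite{SRW} derived them in closed form for open chains with multi-DoF joints. For $N$ bodies and tree depth $d$, their ID algorithm costs $O(Nd^2)$, because an entry vanishes unless its three joints lie on one path to the root. This is the tensor version of the branch-induced sparsity of the mass matrix~\cite{Fea05}. It gives $O(N\log^2N)$ entries for a balanced binary tree and $O(N^3)$ for a serial chain, a gap that is visible in their timings. Their FD tensors are obtained by multiplying with the inverse mass matrix, which destroys this pattern in general.

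Other work avoids the full tensor. Nganga and Wensing~\cite{NW21} contract it with a given multiplier. Singh et al.~\cite{SNW26} compute that contraction analytically in $O(Nd)$ for ID, and C\u{a}r\u{a}mizaru et al.~\cite{CWMM26} give $O(N^2)$ analytical methods for ID and FD. Each of these returns one matrix per multiplier. Hierarchical recursions~\cite{Fea99} and sparse formulations in redundant coordinates~\cite{Bar96} describe the dynamics with $O(N)$ data, but implicitly, through auxiliary variables. Jain and Rodriguez~\cite{JR95} change the velocity basis so that the mass matrix becomes diagonal. To our knowledge, the number of nonzeros that the SO tensors must have after a change of basis has not been studied.

For a single matrix this question is trivial, since a symmetric matrix can be diagonalized. For three indices it is not: a basis has only $O(N^2)$ parameters, so a generic tensor keeps order $N^3$ nonzeros in every basis. We show that dynamics tensors are far from generic, and we determine how far.

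\subsection*{Contributions}
Let $Z(\W)$ be the total number of nonzero FO and SO derivative entries of ID and FD in a basis $\W$. Table~\ref{tab} summarizes the bounds on its minimum.

Sec.~\ref{sec:tree} shows that every tree, at every state, has an orthonormal basis with binary-tree sparsity for ID and FD at once. All nonzero entries are computed in $O(N\log^2N)$ exact operations. No rank or genericity condition is needed, so singular configurations are included. A refined basis replaces one logarithm by an arbitrarily iterated logarithm. Sec.~\ref{sec:chain} shows that serial chains admit non-orthogonal bases with $O(N)$ nonzeros, and with $O(N^{\lceil k/2\rceil})$ nonzeros for ID derivatives of fixed order $k$, in place of $O(N^{k+1})$. Sec.~\ref{sec:lower} proves the lower bounds.

The proofs adapt several known tools. The nested orthogonal complements follow the multiwavelet constructions of Alpert~\cite{Alp93} and of Tausch and White~\cite{TW03}, which compress integral operators approximately (see also~\cite{BCR91}). Here, polynomial moments are replaced by the motions and forces crossing the boundary of a group of bodies, and the resulting zeros are exact. The vectors involved generalize self-motions that lie in the reaction null space~\cite{Nen99}. Other borrowed arguments are credited where they are used.

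\begin{table}[t]
\centering
\caption{Worst-case number of nonzeros in the best state-dependent basis. Here $c\ge1$ is any fixed integer. With a state-independent basis, the worst case is $\Theta(N^3)$.}
\label{tab}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llll}
\toprule
Model & Basis & Lower bound & Upper bound\\
\midrule
Chain & arbitrary & $N$ & $N$\\
Chain & orthonormal & $N\log N$ & $N\log N\log^{(c)}N$\\
Tree & arbitrary & $N\log N/\log\log N$ & $N\log N\log^{(c)}N$\\
Tree & orthonormal & $N\log N$ & $N\log N\log^{(c)}N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Rigid-Body Dynamics Background}
\head{Model:} We use the model class of~\cite{SRW}. There are $N$ bodies in a tree, and $\lambda(i)$ is the parent of body $i$. The configuration $\q_i$ of joint $i$ ranges over a Lie subgroup of $\mathsf{SE}(3)$ of dimension $1\le n_i\le6$, and $n=\sum_in_i$. The motion subspace matrix $\Sm_i$ has rank $n_i$ and is constant in body coordinates. A floating base is a 6-DoF joint. Each spatial inertia $\I_i$ is positive definite, and hence so is the mass matrix $\M$.

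\head{Dynamics:} Let $\bs X_i(\q_i)$ be the spatial transform from $\lambda(i)$ to $i$. In body coordinates, the Newton-Euler recursion~\cite{Fea08} is
\begin{equation}
\begin{aligned}
\vv_i&=\bs X_i\vv_{\lambda(i)}+\Sm_i\qd_i,\\
\ac_i&=\bs X_i\ac_{\lambda(i)}+\Sm_i\qdd_i+\vv_i\times\Sm_i\qd_i,\\
\ff_i&=\I_i\ac_i+\vv_i\times^*\I_i\vv_i+\textstyle\sum_{j:\lambda(j)=i}\tilde\ff_j,\\
\tilde\ff_i&=\bs X_i\T\ff_i,\qquad \tq_i=\Sm_i\T\ff_i,
\end{aligned}
\label{rnea}
\end{equation}
with $\vv_0=\bs0$ and $\ac_0$ opposite to gravity. It defines $\tq=\ID(\q,\qd,\qdd)$ and $\qdd=\FD(\q,\qd,\tq)$. A \emph{state} is a tuple $(\q,\qd,\qdd,\tq)$ satisfying these relations.

\head{Notation for Derivatives:} Let $F$ be ID or FD, let $\xx$ collect its three arguments, and let $\alpha$ name one of them. For a constant $\uu\in\R^n$, we write $\partial^\alpha_{\uu}$ for the derivative in that argument along $\uu$. For $\alpha=\q$ this is the Lie derivative along the flow $\q_i\exp(t(\Sm_i\uu_i)^\wedge)$. A \emph{derivative form of order $k$} is a multilinear form
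\begin{equation}
\Tc(\ww,\uu^1,\dots,\uu^k)=\ww\T\partial^{\alpha_k}_{\uu^k}\cdots\partial^{\alpha_1}_{\uu^1}F
\label{form}
\end{equation}
evaluated at the given state. For $k=2$, its values on standard basis vectors are the tensor entries of~\cite{SRW}, including those that are not symmetric because Lie derivatives do not commute. The tensors $\partial\M/\partial\q$ and $\partial\M^{-1}/\partial\q$ are among these forms.

\head{Notation for Sparsity:} A \emph{basis} is an invertible $n\times n$ matrix $\W$. It may be chosen separately at each state, but it is not differentiated in~\eqref{form}. Let $\nnz_{\W}(\Tc)$ be the number of tuples of columns of $\W$ on which $\Tc$ is nonzero. Then $Z(\W)$ is the sum of these numbers over all forms of orders one and two of ID and FD. Likewise, $Z_k(\W)$ is the sum over all forms of order $k$ of ID alone. We set $\log x=\max\{1,\log_2x\}$ and write $\log^{(c)}$ for its $c$-fold iterate. Implied constants are absolute unless a subscript shows otherwise.

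\section{Local Form of the SO Derivatives}
\label{sec:local}
This section writes each SO form as a sum over bodies of products of \emph{first-order} quantities.

\head{Ports:} By inserting $O(N)$ massless bodies with welded joints ($n_i=0$), we may assume that the bodies form one rooted tree with at most two children per body. This does not change the dynamics. In Secs.~\ref{sec:local} and~\ref{sec:tree}, $N$ includes these bodies. A serial chain needs none.

The edge between $\lambda(i)$ and $i$ carries 18 scalar \emph{ports}: the parent sends a copy of $(\vv_{\lambda(i)},\ac_{\lambda(i)})$, and the child sends $\tilde\ff_i$. The root uses the constants $(\vv_0,\ac_0)$. Let $\bs y=F(\xx)$. By~\eqref{rnea}, body $i$ computes its output and the ports it sends from $\xx_i$ and the ports it receives:
\[
(\bs y_i,\pp_i^{\rm out})=\phi_i(\xx_i,\pp_i^{\rm in}).
\]
For FD, this step solves for $\qdd_i$ using the invertible matrix $\Sm_i\T\I_i\Sm_i$. Stacking the smooth maps $\phi_i$ gives
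\begin{equation}
\pp=P(\xx,\pp),\qquad\bs y=Y(\xx,\pp).
\label{net}
\end{equation}
Let $P_p$ and $Y_p$ be the Jacobians in $\pp$ at the given state.

The matrix $\bs1-P_p$ is invertible. Indeed, suppose $\delta\pp=P_p\,\delta\pp$. Recursion from the root gives $\delta\vv_i=\bs0$. For ID it then gives $\delta\ac_i=\bs0$, and recursion from the leaves gives $\delta\ff_i=\bs0$. For FD, the variations satisfy~\eqref{rnea} with zero velocity, gravity, and torque, and with joint acceleration $\delta\qdd=Y_p\,\delta\pp$. Hence $\M\delta\qdd=\bs0$, so $\delta\qdd=\bs0$ and the ID argument applies.

\head{Responses:} For $\uu\in\R^n$, consider the tangent and adjoint systems
\begin{equation}
\bs\pi=P_p\bs\pi+\partial^\alpha_{\uu}P,\qquad
\bs\mu=P_p\T\bs\mu+Y_p\T\uu.
\label{resp}
\end{equation}
Each of ID and FD has three tangent systems and one adjoint system. We collect the eight solutions in the \emph{response} $\zz(\uu)$, which has $8\cdot18=144$ numbers on each edge. The equations~\eqref{resp} are linear in $(\uu,\zz)$ and determine $\zz$ uniquely from $\uu$.

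Assign the tangent equation of a port to the body that sends it, and its adjoint equation to the body that receives it. The equations assigned to body $i$ then involve only the \emph{local response}
\[
\ell_i(\uu)=\big(\uu_i,\ \zz(\uu)\text{ on the edges at }i\big).
\]

\begin{lemma}\label{lem:local}
Every SO form of ID or FD can be written as
\begin{equation}
\Tc(\ww,\uu,\uu')=\sum_i\Tc_i\big(\ell_i(\ww),\ell_i(\uu),\ell_i(\uu')\big),
\label{local}
\end{equation}
where $\Tc_i$ is trilinear and is computable in $O(1)$ operations from $\xx_i$ and the port values at $i$. The analogous bilinear formula holds for every FO form.
\end{lemma}
\begin{proof}
Let $\xx(s,t)$ be obtained by flowing for time $s$ along $\partial^\beta_{\uu'}$ and then for time $t$ along $\partial^\alpha_{\uu}$. Then $\partial^\beta_{\uu'}\partial^\alpha_{\uu}F$ is the mixed derivative $\bs y_{st}$ at $s=t=0$. The first derivatives $\pp_t=\bs\pi$ and $\pp_s=\bs\pi'$ are parts of $\zz(\uu)$ and $\zz(\uu')$. Write $D$ for differentiation in $\pp_i^{\rm in}$. The mixed derivative of $\phi_i$ is $(D\phi_i)\pp^{\rm in}_{i,st}+\bs\eta_i$, where
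\begin{align*}
\bs\eta_i={}&\partial^\beta_{\uu'}\partial^\alpha_{\uu}\phi_i
+(\partial^\alpha_{\uu}D\phi_i)\bs\pi_i'^{\,\rm in}
+(\partial^\beta_{\uu'}D\phi_i)\bs\pi_i^{\rm in}\\
&+D^2\phi_i[\bs\pi_i^{\rm in},\bs\pi_i'^{\,\rm in}]
\end{align*}
is bilinear in $\ell_i(\uu)$ and $\ell_i(\uu')$. Stacking the port and output components of the $\bs\eta_i$ gives
\[
\pp_{st}=P_p\pp_{st}+\bs\eta^p,\qquad\bs y_{st}=Y_p\pp_{st}+\bs\eta^y.
\]
With $\bs\mu$ the adjoint solution for $\ww$, it follows that
\[
\ww\T\bs y_{st}=\ww\T\bs\eta^y+\bs\mu\T\bs\eta^p
=\sum_i(\ww_i,\bs\mu_i^{\rm out})\T\bs\eta_i .
\]
For FO forms, use $\bs\eta_i=\partial^\alpha_{\uu}\phi_i$.
\end{proof}

This is the usual second-order adjoint calculation~\cite{GW08}, related to Wigner's $2n+1$ rule in perturbation theory. What matters here is that the second-order response $\pp_{st}$, which may extend over the whole robot, has dropped out.

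\head{Confined Vectors:} A \emph{cluster} $J$ is a connected set of bodies. Its \emph{boundary edges} have exactly one endpoint in $J$. Let $\R^J\subseteq\R^n$ be the vectors supported on the joints of $J$. The vectors \emph{confined} to $J$ form the subspace
\[
V_J=\{\uu:\ \ell_i(\uu)=\bs0\text{ for all }i\notin J\}\subseteq\R^J.
\]
These spaces increase with $J$, and $V_J=\R^n$ for the whole tree. By Lemma~\ref{lem:local}, an FO or SO form vanishes whenever two of its arguments are confined to disjoint clusters, whatever the remaining argument is.

A \emph{local solution} on $J$ is a vector $\uu\in\R^J$, together with values $\zz$ on the edges touching $J$, that satisfies the equations assigned to the bodies of $J$.

\begin{lemma}\label{lem:conf}
Let $J$ have $b$ boundary edges.
(i)~A local solution with zero boundary values, extended by zero, equals $(\uu,\zz(\uu))$ with $\uu\in V_J$.
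(ii)~$V_J$ has codimension at most $144b$ in $\R^J$.
(iii)~A local solution is determined by $\uu$ and its boundary values.
\end{lemma}
\begin{proof}
After extension by zero, every variable in an equation assigned to a body outside $J$ is zero. Thus all of~\eqref{resp} holds, and uniqueness gives (i). For $\uu\in\R^J$, the vanishing of $\zz(\uu)$ on the boundary is $144b$ linear conditions, and by (i) these imply $\uu\in V_J$. This gives (ii). Applying (i) to a difference of local solutions gives (iii).
\end{proof}

\section{Kinematic Trees: Orthonormal Bases}
\label{sec:tree}
\subsection{Preliminaries}
We use a balanced decomposition of the kind familiar from tree data structures~\cite{Fre85}. Its proof is in App.~\ref{app}.

\begin{lemma}\label{lem:hier}
The tree can be split recursively into single bodies, each split deleting one edge, so that every cluster has at most four boundary edges and cluster sizes shrink by a factor of at least $4/3$ in every two successive splits. For $s\ge1$, at most $8N/s$ clusters have more than $s$ bodies. The construction takes $O(N\log N)$ time.
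\end{lemma}

In this section, clusters are members of this \emph{hierarchy}, and $J',J''$ are the two parts of $J$. A cluster of size $s$ has $O(\log s)$ levels below it. Put $r=4\cdot144$.

Call a family of subspaces $U_J\subseteq V_J$ \emph{$\rho$-admissible} if $U_{J'}+U_{J''}\subseteq U_J$, each $U_J$ has codimension at most $\rho$ in $\R^J$, and $U_J=\R^n$ for the whole tree. By Lemma~\ref{lem:conf}, the family $V_J$ is $r$-admissible. With $\ominus$ denoting orthogonal complement, define
\begin{equation}
D_J=U_J\ominus(U_{J'}\oplus U_{J''}),
\label{detail}
\end{equation}
and $D_J=U_J$ for single bodies. Since $\R^J=\R^{J'}\oplus\R^{J''}$ orthogonally, $\dim D_J\le\max\{2\rho,6\}$, and $\R^n$ is the orthogonal direct sum of all $D_J$. Orthonormal bases of the $D_J$ therefore form an orthogonal matrix $\W$. A column taken from $D_J$ is said to be \emph{attached} to $J$.

\subsection{Binary-Tree Sparsity and Algorithm}
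\begin{theorem}\label{thm:tree}
For every kinematic tree and every state, there is an orthogonal $\W$ with the following properties. Its columns are attached to the vertices of a binary tree of height $O(\log N)$, with $O(1)$ columns per vertex. Every FO and SO form of ID and FD vanishes on a tuple of columns unless their vertices lie on one root-to-leaf path. The basis and all nonzero entries can be computed in $O(N\log^2N)$ exact real operations, including square roots and zero tests. Afterwards, $\W$ and $\W\T$ can be applied in $O(N)$ operations.
\end{theorem}
\begin{proof}
Take $U_J=V_J$. Two clusters are either nested or disjoint, so a nonzero SO entry has clusters $J\subseteq K\subseteq L$ in some order, and a nonzero FO entry has two nested clusters. There are $O(N)$ choices of $J$ and $O(\log N)$ choices each of $K$ and $L$. It remains to give the algorithm.

Let $C_J=\R^J\ominus V_J$, and let $R_J$ be the local solutions on $J$ with $\uu\in C_J$. By Lemma~\ref{lem:conf}, $\dim C_J\le r$ and $\dim R_J\le2r$. Let $G_J$ be the local solutions with $\uu\in C_{J'}\oplus C_{J''}$. These are exactly the pairs in $R_{J'}\times R_{J''}$ that agree on the deleted edge. For a single body, let $G_J$ be all local solutions.

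\emph{Upward pass.} For a basis of $R_J$, we store the boundary values, the coordinates of $\uu$ in an orthonormal basis of $C_J$, and the values of each partial sum $\Tc_J=\sum_{i\in J}\Tc_i$. From these data for $J'$ and $J''$, matching on the deleted edge gives $G_J$, and $\Tc_J=\Tc_{J'}+\Tc_{J''}$ on $G_J$. For a single body, $G_J$ and $\Tc_J$ are computed directly. By Lemma~\ref{lem:conf}(i), $D_J$ is given by the elements of $G_J$ with zero boundary values. Then $R_J$ consists of the elements of $G_J$ with $\uu\perp D_J$, and $C_J$ follows from
\begin{equation}
C_{J'}\oplus C_{J''}=D_J\oplus C_J,
\label{rot}
\end{equation}
whose left side is $\R^J$ for a single body. All matrices have bounded size, so the pass costs $O(N)$. The $O(N)$ small orthogonal maps~\eqref{rot} factor $\W$, which gives the fast products.

\emph{Downward pass.} A column attached to $K$ is an element of $G_K$. Its two components lie in $R_{K'}\subseteq G_{K'}$ and $R_{K''}\subseteq G_{K''}$. Continuing in this way gives its restriction to every $J\subseteq K$, at cost $O(1)$ per pair $(J,K)$ and $O(N\log N)$ in total.

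\emph{Assembly.} If $J$ is the smallest cluster of an entry, only bodies in $J$ contribute to~\eqref{local}. The entry is the value of $\Tc_J$ on known elements of $G_J$, which costs $O(1)$.
\end{proof}

\subsection{Reducing the Second Logarithm}
Binary-tree sparsity is not optimal. Most of its entries pair a column of a small cluster with two columns of much larger clusters. A bounded number of extra conditions per cluster removes these entries.

\begin{theorem}\label{thm:refine}
For every fixed integer $c\ge1$, every kinematic tree, and every state, some orthogonal $\W$ satisfies
\[
Z(\W)=O_c\big(N\log N\,\log^{(c)}N\big).
\]
\end{theorem}
\begin{proof}
Let $s_0=N$ and $s_{j+1}=\log s_j$. Let $\mathcal P_j$ be the partition into maximal clusters of size at most $s_j$. Start from $U_J=V_J$ and perform the following step for $j=1,\dots,c$.

Suppose the current family is $\rho$-admissible. For $H\in\mathcal P_j$, let $U_H^\circ$ consist of those $\ww\in U_H$ for which every SO form vanishes whenever one argument is $\ww$ and the other two are orthogonal to $U_H$. Since $\ww\in V_H$, only the local solutions induced on $H$ by the other two arguments enter~\eqref{local}. By Lemma~\ref{lem:conf}(iii), these lie in a space of dimension at most $\rho+r$. There are 18 SO forms and three positions for $\ww$, so $U_H^\circ$ has codimension at most $54(\rho+r)^2$ in $U_H$. Replace $U_J$ by $U_J\cap U_H^\circ$ for every $J\subsetneq H$. The new family is $(\rho+54(\rho+r)^2)$-admissible.

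The final family is $O_c(1)$-admissible. Let $\W$ be its basis. Steps after the $j$-th only shrink spaces, and they leave $U_H$ unchanged for $H\in\mathcal P_j$, because later partitions refine $\mathcal P_j$. Hence columns attached to $J\subsetneq H$ lie in $U_H^\circ$, and columns attached to $K\supsetneq H$ are orthogonal to $U_H$. A nonzero SO entry with clusters $J\subseteq K\subseteq L$ thus satisfies
\begin{equation}
J\subsetneq H\in\mathcal P_j\ \Longrightarrow\ K\subseteq H.
\label{rule}
\end{equation}
This also holds for $j=0$, where $H$ is the whole tree.

If $J$ is the whole tree, there are $O_c(1)$ entries. Otherwise, let $j\le c$ be the largest index such that the parent cluster of $J$ has size at most $s_j$. By~\eqref{rule}, there are $O(\log s_j)=O(s_{j+1})$ choices of $K$, and there are $O(\log N)$ choices of $L$. If $j<c$, the parent has size greater than $s_{j+1}$, so Lemma~\ref{lem:hier} allows only $O(N/s_{j+1})$ choices of $J$. Each $j<c$ therefore contributes $O_c(N\log N)$ entries, and $j=c$ contributes $O_c(Ns_{c+1}\log N)$, where $s_{c+1}\le\log^{(c)}N$. The FO forms contribute $O_c(N\log N)$.
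\end{proof}

\section{Serial Chains: Arbitrary Bases}
\label{sec:chain}
\subsection{Preliminaries}
Without orthogonality, the hierarchy can be replaced by overlapping intervals. We use minimal-span bases from coding theory~\cite{KS95}; a proof is included in App.~\ref{app}. The \emph{span} of a nonzero element of a product $E_1\times\dots\times E_N$ is the smallest interval of indices outside which it vanishes.

\begin{lemma}\label{lem:span}
Let $\Cc$ be a subspace of a product of finite-dimensional spaces $E_1\times\dots\times E_N$. Let $\Cc_{\le t}$ and $\Cc_{>t}$ consist of its elements supported in $[1,t]$ and $[t+1,N]$. Then $\Cc$ has a basis in which, for every $t$, exactly
\[
\dim\Cc-\dim\Cc_{\le t}-\dim\Cc_{>t}
\]
spans contain both $t$ and $t+1$. This number is at most the codimension of $\Cc$. If every $E_i=\R$, the spans have distinct left endpoints.
\end{lemma}

\subsection{Second-Order Derivatives}
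\begin{theorem}\label{thm:chain}
For every serial chain and every state, some basis $\W$ satisfies $Z(\W)=O(N)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:span} to the image of the injective map $\uu\mapsto(\ell_1(\uu),\dots,\ell_N(\uu))$, and let $\W$ consist of the preimages of the resulting basis. The spaces $\Cc_{\le t}$ and $\Cc_{>t}$ correspond to $V_{[1,t]}$ and $V_{[t+1,N]}$. By Lemma~\ref{lem:conf}(ii), at most 288 spans cross each edge. At most six spans equal a given singleton. Every body thus lies in $O(1)$ spans. By~\eqref{local}, the spans in a nonzero entry share a body.
\end{proof}

{\em Example:} The constants above count each port eight times. For the tensors that depend on $\q$ only, twelve conditions suffice. Consider single-DoF joints, work in the ground frame, and let $\I_j^C=\sum_{i\ge j}\I_i$. The conditions are
\begin{equation}
\sum_j\Sm_ju_j=\bs0,\qquad\sum_j\I_j^C\Sm_ju_j=\bs0.
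\label{twelve}
\end{equation}
They say that the joint velocity $\uu$ leaves the last body at rest and has zero total momentum.

\begin{proposition}\label{prop}
For every serial chain with single-DoF joints and every $\q$, there is a basis in which $\partial\M/\partial\q$ and $\partial^2\tq/\partial\qd^2$ each have at most $1801N$ nonzeros.
\end{proposition}
\begin{proof}
Put $\bs t_k(\uu)=\sum_{j\le k}\Sm_ju_j$ and $\bs h_k(\uu)=\sum_{i\ge k}\I_i\bs t_i(\uu)$, so that $\ww\T\M\uu=\sum_i\bs t_i(\ww)\T\I_i\bs t_i(\uu)$. Changing $q_k$ affects only terms with $i\ge k$. Viewed from body $i$, it changes $\Sm_j$ at the rate $\Sm_j\times\Sm_k$ for $j<k$ and leaves the other factors fixed. Hence
\begin{multline*}
\ww\T(\partial^{\q}_{\uu'}\M)\uu=\sum_ku'_k\big[(\bs t_k(\ww)\times\Sm_k)\T\bs h_k(\uu)\\
+(\bs t_k(\uu)\times\Sm_k)\T\bs h_k(\ww)\big].
\end{multline*}
By the Christoffel formula, $\partial^2\tq/\partial\qd^2$ is a signed sum of three permutations of this form. Conditions~\eqref{twelve} read $\bs t_N(\uu)=\bs0$ and $\bs h_1(\uu)=\bs0$. They imply that $u_k$, $\bs t_k(\uu)$, and $\bs h_k(\uu)$ all vanish outside the span of $\uu$.

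Apply Lemma~\ref{lem:span} to the solutions of~\eqref{twelve}, and complete the basis with $\rho\le12$ extra columns. In a nonzero entry, the spans of the non-extra columns share a joint. Charge the entry to the column whose span starts last, say at $s$. The other columns of the entry are extra or have spans containing $s-1$ and $s$, which leaves at most 24 candidates. Each column is charged at most $25^3-24^3=1801$ times. The total is at most $1801(N-\rho)+\rho^3\le1801N$.
\end{proof}

For comparison, the joint-basis pattern of $\partial M_{ij}/\partial q_k$ consists of all triples with $k>\min\{i,j\}$~\cite{SRW}. It has more than $1801N$ entries for $N\ge53$.

\subsection{Higher-Order Derivatives of Inverse Dynamics}
Beyond second order, formula~\eqref{local} fails. A weaker rule survives: in a suitable basis, no local argument of a nonzero entry can be isolated from all the others.

\begin{theorem}\label{thm:high}
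For every serial chain and every state, some basis $\W$ satisfies $Z_k(\W)=O_k(N^{\lceil k/2\rceil})$ for all $k\ge1$.
\end{theorem}
\begin{proof}
For an interval $J=[a,b]$, let $\bs\beta\in\R^{18}$ collect the velocity and acceleration received by body $a$ and the force received by body $b$. We allow arbitrary values, also when $a=1$ or $b=N$. Running~\eqref{rnea} on $J$ gives the torques $\tq_J(\xx_J;\bs\beta)$ and the outgoing data
\[
\Phi_J(\xx_J;\bs\beta)=(\vv_b,\ac_b,\tilde\ff_a).
\]
Both are polynomials of degree at most two in $\bs\beta$. Call $\uu\in\R^J$ \emph{hidden in $J$} if, at the given $\xx_J$,
\begin{equation}
\begin{gathered}
\partial^\alpha_{\uu}\Phi_J(\xx_J;\bs\beta)=\bs0\quad\text{for all }\alpha\text{ and }\bs\beta,\\
\uu\T\tq_J(\xx_J;\bs\beta)\ \text{ does not depend on }\bs\beta.
\end{gathered}
\label{hidden}
\end{equation}
Comparing polynomial coefficients shows that the vectors hidden in $[1,N]$ form a subspace $\Cc\subseteq\R^n$ of codimension $O(1)$.

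\emph{Step 1: If $\uu\in\Cc$ is supported in $J$, it is hidden in $J$.} Each joint transmits $(\vv,\ac)$ by an invertible affine map. For given motion, it also transmits force by an invertible affine map. So, as the end data of the whole chain vary, the data received by $J$ range over all of $\R^{18}$. This proves the second condition in~\eqref{hidden}.

For the first, the derivative of $(\vv_N,\ac_N)$ along $\partial^\alpha_{\uu}$ is an invertible linear image of that of $(\vv_b,\ac_b)$, so the latter is zero. Consequently, the force received by $J$ has zero derivative. The motion of the bodies before $J$ does not depend on $\xx_J$. The derivative of $\tilde\ff_1$ is therefore an invertible linear image of the force component of $\partial^\alpha_{\uu}\Phi_J$, which must also vanish.

\emph{Step 2: An ID form of any order vanishes if one argument $\uu$ is hidden in $J$ and all others are zero on $J$.} Keep $\xx_J$ at its given value and let all other joint variables be arbitrary. Then $\uu\T\tq$ is constant, which settles the case where $\uu$ is the first argument of~\eqref{form}. Next, $\partial^\alpha_{\uu}(\vv_b,\ac_b)=\bs0$, so all quantities beyond $J$ have zero derivative, including the force received by $J$. By~\eqref{hidden}, $\tilde\ff_a$ then has zero derivative, and so do all forces before $J$. Thus $\partial^\alpha_{\uu}\tq_j=\bs0$ for $j\notin J$, identically in the variables outside $J$. Derivatives on disjoint sets of joints commute, so $\partial^\alpha_{\uu}$ may be applied first, and the form vanishes.

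\emph{Step 3: Counting.} Apply Lemma~\ref{lem:span} to $\Cc$ and add $O(1)$ extra columns to obtain $\W$. Each joint lies in $O(1)$ spans. Let $p=\lceil k/2\rceil$. Suppose that $p+1$ of the $k+1$ arguments of an entry are columns from $\Cc$ with pairwise disjoint spans. Expand the remaining $k-p\le p$ arguments in the joint basis. In each resulting term, one of the $p+1$ spans is untouched by all other arguments. By Steps 1 and 2, the entry is zero.

A nonzero entry therefore has no $p+1$ pairwise disjoint spans among its columns from $\Cc$. Such intervals can all be hit by $p$ joints: repeatedly select the smallest right endpoint and discard the intervals containing it. There are at most $N^p$ choices of these joints, and then $O(p)$ choices for each of the $k+1$ columns.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}
Each bound below already holds for a single derivative form of ID. We use two elementary facts. A matrix has at least as many nonzeros as its rank. An invertible matrix has a \emph{transversal}, that is, a permutation $\sigma$ for which every entry $(i,\sigma(i))$ is nonzero. We also use $\ID(\q,\bs0,\bs0)=\nabla\Pi(\q)$, where $\Pi$ is the potential energy.

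\subsection{Orthonormal Bases for Serial Chains}
\begin{theorem}\label{thm:orth}
Consider a planar pendulum of $N$ identical uniform links, held horizontal with $\qd=\qdd=\bs0$. In every orthonormal basis, $\partial^2\tq/\partial\q^2$ has at least $N\lfloor\log_2N\rfloor/32$ nonzeros.
\end{theorem}
\begin{proof}
Let $\bs L$ be the lower-triangular matrix of ones, so that $\bs L\q$ lists the link angles from the horizontal. Then $\Pi=\sum_ic_i\sin(\bs L\q)_i$ with all $c_i>0$, and at $\q=\bs0$,
\[
\Tc(\ww,\uu,\uu')=-\sum_ic_i(\bs L\ww)_i(\bs L\uu)_i(\bs L\uu')_i.
\]
Let $\bs B=\bs L\W$ have rows $\bs b_i\T$. In the basis $\W$, the $j$-th slice of $\Tc$ is the matrix $-\sum_ic_iB_{ij}\bs b_i\bs b_i\T$. Since the $\bs b_i$ are independent, its column space contains every $\bs b_i$ with $B_{ij}\ne0$. For such an $i$, the slice has at least $\nnz(\bs b_i)$ nonzero rows. Summing along a transversal of $\bs B$ gives
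\begin{equation}
\nnz_{\W}(\Tc)\ge\nnz(\bs B).
\label{slices}
\end{equation}

Let column $j$ of $\bs B$ have $d_j$ nonzeros. Column $j$ of $\W=\bs L^{-1}\bs B$ is its difference sequence, so it has at most $2d_j$. Orthogonality gives $\bs L=\bs B\W\T$. We bound this factorization with the sampling argument of Pudl\'ak~\cite{Pud94}.

Let $s\le N/2$ be a power of two, and let $\kappa=\lfloor N/(2s)\rfloor\ge N/(4s)$. Form $2\kappa$ consecutive blocks of $s$ indices. Independently and uniformly, pick a column index in each odd block and a row index in each even block. The selected submatrix of $\bs L$ is unit triangular and has rank $\kappa$. The $j$-th rank-one term of $\bs B\W\T$ is nonzero on it with probability at most $\min\{1,2d_j/s\}^2$. Taking expectations and multiplying by $s$ gives
\[
N/4\le\sum_j\min\{s,\,4d_j^2/s\}.
\]
Summed over all powers of two, the $j$-th term is at most $8d_j$. There are $\lfloor\log_2N\rfloor$ admissible values of $s$, so $N\lfloor\log_2N\rfloor/4\le8\nnz(\bs B)$. Now use~\eqref{slices}.
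\end{proof}

\subsection{Arbitrary Bases for Branched Trees}
On a chain, later joints can cancel the motion caused by earlier ones. At a branch point, the cancellation must take place in every branch. This prevents Theorem~\ref{thm:chain} from extending to trees.

\begin{theorem}\label{thm:bush}
For infinitely many $N$, there is a planar revolute tree and a configuration at which each of $\partial^2\ID/\partial\qd^2$ and $\partial^2\FD/\partial\qd^2$ has $\Omega(N\log N/\log\log N)$ nonzeros in every basis.
\end{theorem}
\begin{proof}
Fix $h\ge2$. The ground (level 0) and every body on levels $1,\dots,h-1$ have $h$ children, with distinct pivots among siblings. Each body on level $h$ carries three leaves. Their pivots are the vertices of a nondegenerate triangle, and the center of mass of each leaf is at the next vertex. Then $h^h\le N\le5h^h$.

Let $\Tc$ be the form $\partial^2\ID/\partial\qd^2$. Say that $\ww$ \emph{moves} a body if the joint velocity $\ww$ gives it a nonzero spatial velocity. If only the leaves rotate, at constant rates, each needs a centripetal force proportional to its squared rate and directed along a side of its triangle. This force passes through the leaf's pivot. Hence the leaf-by-leaf block of $\Tc(\ww,\cdot,\cdot)$ is diagonal, and each diagonal entry is a nonzero multiple of the power of that force on the parent's velocity under $\ww$. Forces along the three sides of a triangle span all planar wrenches. It follows that
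\begin{equation}
\rank\Tc(\ww,\cdot,\cdot)\ge\#\{\text{level-$h$ bodies moved by }\ww\}.
\label{moved}
\end{equation}

If a moved body has a child at rest, its velocity is a rotation about that child's pivot. Since the pivots are distinct, at most one child is at rest. If $w_i\ne0$ for a joint $i$ on level $l\le h$, then body $i$ or its parent is moved, so at least $(h-1)^{h-l}$ bodies on level $h$ are moved.

A transversal of $\W$ assigns to each joint $i$ a distinct column $\ww$ with $w_i\ne0$. Summing~\eqref{moved} over these columns gives
\[
\nnz_{\W}(\Tc)\ge\sum_{l=1}^hh^l(h-1)^{h-l}\ge\frac{h^{h+1}}{e}\ge\frac{hN}{5e},
\]
and $h=\Theta(\log N/\log\log N)$. The FD form equals $-\Tc(\M^{-1}\ww,\cdot,\cdot)$, so the same argument applies with a transversal of $\M^{-1}\W$.
\end{proof}

\subsection{Higher Orders and State-Independent Bases}
Here ``almost every'' refers to Lebesgue measure on the joint axes, the physically consistent inertial parameters, the gravity vector, and, where stated, $(\q,\qd,\qdd)$. These range over a connected real-analytic manifold, on which the ID derivatives are analytic. A determinant formed from them that is nonzero at one point is therefore nonzero almost everywhere. Part (a) uses the partial-derivative rank method of Nisan and Wigderson~\cite{NiW97}.

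\begin{theorem}\label{thm:generic}
Let $N\ge5$ and $m=\lfloor(N-1)/4\rfloor$.
\begin{enumerate}
\item[(a)] For almost every serial revolute chain and state, every basis $\W$ and every $k\ge1$ satisfy $Z_k(\W)\ge\binom{m}{\lceil k/2\rceil}$.
\item[(b)] For almost every serial revolute chain, each fixed basis $\W$ satisfies $Z_2(\W)\ge\binom{4m+1}{3}$ at almost every state.
\end{enumerate}
\end{theorem}
\begin{proof}
We use one example for both parts. All axes pass through the origin. At $\q=\bs0$, the first axis is $\bar e_3$, followed by $m$ blocks with axes $\bar e_1,\bar e_2,\bar e_1,\bar e_2$. Any remaining joints are held at zero. All centers of mass are at the origin, except that the last body has unit mass centered at $\bar e_1$. Gravity is $-\bar\gamma$ with $\bar\gamma=\bar e_1+\bar e_2$. With $\bs E_j=(\bar e_j\times)$,
\[
\Pi(\q)=\bar\gamma\T e^{q_1\bs E_3}e^{q_2\bs E_1}e^{q_3\bs E_2}\cdots e^{q_{4m+1}\bs E_2}\,\bar e_1.
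\]
At $\qd=\qdd=\bs0$, the form $\partial^k\tq/\partial\q^k$ is the derivative of $\Pi$ of order $k+1$.

(a) Let $\q=\bs0$ and $p=\lceil k/2\rceil$. Let $\uu^l$ equal $(1,1,-1,-1)$ on block $l$ and zero elsewhere. Along $t\uu^l$, that block contributes the factor
\[
e^{t\bs E_1}e^{t\bs E_2}e^{-t\bs E_1}e^{-t\bs E_2}=\bs1+t^2\bs E_3+O(t^3).
\]
For $p$-element sets $A,B\subseteq\{1,\dots,m\}$, put $(\uu^l)_{l\in A}$ in the first $p$ arguments of the form and $(\uu^l)_{l\in B}$ in the next $p$. If $k$ is even, put the unit vector of joint 1 in the last argument. If $A\ne B$, some block is differentiated exactly once, and the value is zero. If $A=B$, the value is $2^p\bar\gamma\T\bs E_3^{\,k+1-p}\bar e_1=\pm2^p$. This $\binom mp\times\binom mp$ matrix of values is nonsingular in the example, and hence almost everywhere.

Now arrange the tensor as a matrix, with its first $p$ indices labeling the rows. The rank of this matrix does not depend on the basis and is at least $\binom mp$. So is the number of its nonzeros.

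(b) The linear span of the entries of $\partial^2\tq/\partial\q^2$, viewed as functions of $\q$ at $\qd=\qdd=\bs0$, is the same in every fixed basis. Its dimension is at most the number of entries that are not identically zero. By analyticity, all such entries are nonzero at almost every state. It suffices to show that the functions $\partial_i\partial_j\partial_l\Pi$, $i<j<l\le4m+1$, are independent in the example. Independence is certified by a determinant of values at finitely many configurations, so it then holds for almost every chain.

Write $\Pi=\sum_{\bs\epsilon}c_{\bs\epsilon}e^{\mathrm i\bs\epsilon\cdot\q}$ with $\bs\epsilon\in\{-1,0,1\}^{4m+1}$. For cyclic $(a,b,c)$, the eigenvectors of $\bs E_a$ with eigenvalues $\pm\mathrm i$ are $(\bar e_b\mp\mathrm i\bar e_c)/\sqrt2$. If $\bs\epsilon$ has no zero component, $c_{\bs\epsilon}$ is a product of inner products of such eigenvectors for consecutive axes, together with two end factors involving $\bar\gamma$ and $\bar e_1$. The end factors are nonzero. Consecutive axes differ, so their eigenvectors share exactly one nonzero coordinate. Thus $c_{\bs\epsilon}\ne0$. The corresponding coefficient of $\partial_i\partial_j\partial_l\Pi$ is $-\mathrm i\,\epsilon_i\epsilon_j\epsilon_lc_{\bs\epsilon}$, and the functions $\epsilon_i\epsilon_j\epsilon_l$ are independent on $\{\pm1\}^{4m+1}$.
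\end{proof}

Theorems~\ref{thm:high} and~\ref{thm:generic}(a) give $\min_{\W}Z_k(\W)=\Theta_k(N^{\lceil k/2\rceil})$ for almost every serial revolute chain and state. Theorems~\ref{thm:refine}, \ref{thm:chain}, and~\ref{thm:orth}--\ref{thm:generic} give Table~\ref{tab}.

\section{Conclusion}
The cubic size of the SO derivatives of rigid-body dynamics comes from the choice of basis. At each state of an open-chain robot, one orthonormal basis makes the ID and FD tensors exactly sparse, and the best worst-case count is $N\log N$ up to an arbitrarily iterated logarithm. With arbitrary bases, serial chains have linear size and some branched trees do not. For the ID of generic serial revolute chains, the exponent of $N$ rises by one for every two orders of differentiation, so the first and second derivatives have the same order of size.

These results are structural, and we report no implementation. The constants in Theorems~\ref{thm:tree}--\ref{thm:high} are too large to promise savings on present-day legged robots, although Proposition~\ref{prop} improves on the joint basis for moderately long chains. The algorithm makes exact rank decisions, and its floating-point behavior has not been analyzed. The remaining gaps in Table~\ref{tab} and the optimal count for FD beyond second order are left open.

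\appendices
\section{Proofs of the Combinatorial Lemmas}
\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:hier}]
Every vertex has degree at most three. Consider a cluster of size $s\ge2$.

Suppose it has at most three boundary edges. Choose a centroid, a vertex whose removal leaves components of size at most $s/2$, and delete the edge to the largest component. That component has size at least $\lceil(s-1)/3\rceil\ge s/4$. Both parts thus have size at most $3s/4$, and at most four boundary edges.

Suppose it has four boundary edges. Regard their outer endpoints as leaves. The smallest subtree joining these four leaves has exactly two branch vertices, both in the cluster. Delete an edge between them. Each part then has three boundary edges, so its next split is of the first kind.

This proves the size reduction. Each split takes linear time, and there are $O(\log N)$ levels. Finally, a body lies in at most two clusters with size in $(t,4t/3]$, so there are at most $2N/t$ such clusters. Summing over $t=s(4/3)^j$, $j\ge0$, gives $8N/s$.
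\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Choose coordinates in $E_1,\dots,E_N$ and list them in order. Take a basis of $\Cc$ that minimizes the total distance between the first and last nonzero coordinates of its members. No two members start at the same coordinate, since subtracting a multiple of the shorter one would shorten the other. Likewise, no two end at the same coordinate. A linear combination therefore starts at the earliest start, and ends at the latest end, of the members it uses. Hence $\Cc_{\le t}$ and $\Cc_{>t}$ are spanned by the members they contain, and the other members cross from $t$ to $t+1$. If $\Cc$ has codimension $\rho$, these two subspaces have codimension at most $\rho$ in their respective products, so at most $\rho$ members cross.
\end{proof}

\end{document}
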